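\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm}

\def\ee{{\mathcal E}}
\def\sss{{\mathcal S}}
\def\vv{{\mathcal V}}
\def\zz{{\mathcal Z}}
\def\eps{\varepsilon}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\PP{{\mathbb P}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{question}[lemma]{Question}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Phase retrieval for all Schr\"odinger equations\\ on a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which solutions of the Schr\"odinger equation on a finite graph are determined by their modulus whatever the potential. On almost every graph, this is the case for every solution with at least four energies, even if the potential is tuned to the graph. On these graphs we also characterise the potentials for which phase retrieval fails. Finally, we show that a potential fixed in advance fails on only a vanishing proportion of graphs.
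\end{abstract}

\section{Introduction}

In a phase retrieval problem one tries to identify a function, up to a constant factor in $\T=\{z\in\C:|z|=1\}$, from measurements that record only moduli. Quantum mechanics is a natural source of such problems, since position measurements only give access to the modulus of the wave function.

Starting from Pauli's problem, Jaming \cite{Ja} asked whether a solution of
\begin{equation}\label{eq:schr}
i\partial_tu=-\Delta u+Wu
\end{equation}
is determined by its modulus at all times, on any structure that carries a Laplacian. Pineau, Ramos and Taylor \cite{PRT} proved this on the line for a large class of potentials, and disproved it for the free equation on $\R^d$, $d\geq2$. On finite graphs, the most general result we know of is the following.

\begin{proposition}[Jaming--Mayeli \cite{JM}]
Let $\Gamma$ be a finite connected graph. For Lebesgue almost every real potential $W$, every solution of \eqref{eq:schr} on $\Gamma$ is determined by its modulus, up to a global phase.
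\end{proposition}

The approach of \cite{Ja,JM} requires the differences of eigenvalues of $-\Delta+W$ to be distinct, so that each nonzero frequency of $|u|^2$ comes from a single pair of eigenfunctions. A few examples beyond this setting are treated in \cite{JM}, where the case $W=0$ is among the open questions.

The excluded potentials can be far from harmless. On every graph, some potential makes the spectrum an arithmetic progression. On a bipartite graph, some potential makes almost every solution ambiguous. Both examples are recalled in Section \ref{sec:all}. This suggests a worst-case version of the problem.

\begin{question}
Suppose that the potential is chosen by an adversary who knows the graph. Which solutions can be made ambiguous? Is there a condition on the solution that guarantees uniqueness for all potentials at once?
\end{question}

Call {\em energies} of a solution the eigenvalues that occur in its spectral expansion. Our answer is that
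\begin{center}
{\em on almost every graph, four energies are enough,\\ whatever the potential.}
\end{center}
More precisely, let $\Gamma$ be the Erd\H os--R\'enyi graph $G(n,p)$, with $0<p<1$ fixed and $n$ large. We prove the following.

-- With probability at least $1-e^{-cn}$, simultaneously for all real potentials, two non-proportional solutions with the same modulus have between them at most three energies. If there are three, they are equally spaced (Theorem \ref{th:main}).

-- On the same event, phase retrieval fails for $W$ if and only if one of three explicit obstructions is present. Two of them appear in \cite{Ja,JM}. The third seems to be new.

-- For any potential fixed in advance, of any size, and any fixed $K$, all solutions are determined by their modulus with probability at least $1-n^{-K}$ (Theorem \ref{th:fixed}). The potential has to be fixed first, since every connected graph with $n\geq2$ has a bad one.

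No attempt is made to exclude coincidences between differences of eigenvalues. We show instead that any further ambiguity would force a bounded number of eigenfunctions to satisfy two quadratic equations at every vertex. The potential supplies one parameter per vertex, and on a random graph this is not enough to satisfy both.

\smallskip

Section \ref{sec:det} describes the obstructions and the quadratic equations. Section \ref{sec:dim} turns the count of parameters into an inequality. This is applied to all potentials at once in Section \ref{sec:all}, and to a prescribed potential in Section \ref{sec:fixed}.

\section{Non-uniqueness on finite graphs}\label{sec:det}

Let $\Gamma$ be a graph on $\vv=\{1,\ldots,n\}$, $n\geq2$, with adjacency matrix $A=(a_{xy})$ and degrees $d(x)$. For $W:\vv\to\R$, write $H=-\Delta+W$, that is,
$$
Hu(x)=\sum_ya_{xy}\bigl(u(x)-u(y)\bigr)+W(x)u(x).
$$
The solution of \eqref{eq:schr} with initial datum $u_0$ is $u(t)=e^{-itH}u_0$. Its energies are the $\lambda$ for which $u_0$ has a nonzero projection on $\ker(H-\lambda)$.

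We call $(u_0,v_0)$ an {\em ambiguous pair} if $|u|=|v|$ on $\R\times\vv$ and $v_0\notin\T u_0$. By analyticity, $\R$ could be replaced by any open interval. We say that $H$ {\em does phase retrieval} if there is no ambiguous pair.

\begin{definition}
The three {\em obstructions} are the following.

(O1) Two linearly independent complex eigenfunctions have the same modulus.

(O2) Two real eigenfunctions have disjoint supports.

(O3) There are real eigenfunctions $\phi_-,\phi_0,\phi_+$ with eigenvalues $\lambda-\omega<\lambda<\lambda+\omega$ such that $\phi_+=\phi_-$ on the support of $\phi_0$.
\end{definition}

A multiple eigenvalue gives (O1), as one sees by taking $\phi\pm i\psi$ with $\phi,\psi$ real and independent. Obstruction (O2) corresponds to the failure of property (S) of \cite{Ja}. For an example of (O3), take the triangle with $W=(3,0,0)$. Its eigenfunctions are $\phi_0=(0,1,-1)$ and $\phi_\pm=(-2\mp\sqrt6,1,1)$, with eigenvalues $3$ and $3\pm\sqrt6$. Here (O3) holds, while (O1) and (O2) do not.

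\begin{lemma}\label{lem:obs}
Each obstruction produces an ambiguous pair. Moreover, every connected graph has a potential $W\geq0$ for which (O1) holds with two distinct eigenvalues.
\end{lemma}

\begin{proof}
For (O1), take the two eigenfunctions. For (O2), take their sum and their difference. For (O3), take $\phi_0\pm(\phi_+-\phi_-)$. On the support of $\phi_0$, the two solutions are $e^{-i\lambda t}(\phi_0\mp2i\phi_+\sin\omega t)$, and elsewhere they are opposite.

For the last claim, let $\sigma:\vv\to\{\pm1\}$ be a proper colouring of a spanning tree. Write $A=A'+A''$, where $A'$ consists of the edges between different colours. These edges form a connected graph, so $A'g=\beta g$ for some $g>0$ and $\beta>0$, by Perron--Frobenius. With $W=n-d+(A''g)/g$, we get $Hg=(n-\beta)g$ and $H(\sigma g)=(n+\beta)\sigma g$.
\end{proof}

Conversely, let $(u_0,v_0)$ be an ambiguous pair. The two vectors have the same norm, so they are linearly independent. Choose a real orthonormal eigenbasis $(\phi_j)$, with eigenvalues $\lambda_1\leq\cdots\leq\lambda_n$, and write $u_0=\sum\alpha_j\phi_j$ and $v_0=\sum\beta_j\phi_j$. In each eigenspace, the real and imaginary parts of the projections of $u_0$ and $v_0$ span at most four dimensions. We may thus assume that at most four basis vectors of each eigenspace occur in these sums.

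The Hermitian matrix $X=(\alpha_j\overline{\alpha_k}-\beta_j\overline{\beta_k})_{j,k}$ has rank $2$ and trace $0$. Split it into blocks $X^{\lambda,\mu}$ according to the eigenvalues, and call $\lambda-\mu$ the {\em frequency} of $X^{\lambda,\mu}$. As the range of $X$ is spanned by $(\alpha_j)$ and $(\beta_j)$, the block row $\lambda$ is nonzero exactly when $\lambda$ is an energy of $u$ or $v$.

For $\omega\geq0$, define the quadratic form
$$
Q_\omega(z)=\sum_{\lambda_j-\lambda_k=\omega}X_{jk}z_jz_k .
$$
The coefficient of $e^{-i\omega t}$ in $|u|^2-|v|^2$ vanishes, so
\begin{equation}\label{eq:Q}
Q_\omega\bigl(\phi_1(x),\ldots,\phi_n(x)\bigr)=0,\qquad x\in\vv .
\end{equation}
For $\omega>0$, the form $Q_\omega$ is zero if and only if all blocks of frequency $\omega$ are zero. If $Q_0=0$, the diagonal entries of $X$ are zero.

When many differences of eigenvalues coincide, $Q_\omega$ may have many terms. The low rank of $X$ prevents this at the highest frequencies.

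\begin{lemma}\label{lem:top}
Let $\omega_1>\omega_2>\cdots$ be the $\omega\geq0$ for which $Q_\omega\neq0$, and suppose that $\omega_1>0$. At most two blocks of frequency $\omega_1$ are nonzero. If $\omega_2$ exists, then $Q_{\omega_1}$ and $Q_{\omega_2}$ are linearly independent and together involve at most $48$ variables.
\end{lemma}

\begin{proof}
Call a block {\em leading} if it is the leftmost nonzero block of its block row. Distinct leading blocks of the same frequency lie in distinct block columns. Choosing a nonzero row in each of them gives linearly independent rows of $X$. So there are at most two leading blocks of each frequency.

All nonzero blocks of frequency $\omega_1$ are leading. A nonzero block of frequency $\omega_2$ is leading unless its block row contains one of frequency $\omega_1$, so there are at most four of these. Six blocks involve at most $12$ eigenvalues, hence at most $48$ variables. The two forms are independent because they have no monomial in common.
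\end{proof}

\section{Functions on random graphs}\label{sec:dim}

From now on $\Gamma=G(n,p)$ with $p$ fixed, and $q=\max(p,1-p)$. An event is {\em typical} if its probability is at least $1-e^{-cn}$ for $n\geq n_0$. The constants $c>0$ and $n_0$ may depend on $p$ and on other fixed parameters, but never on the potential.

We use two classical facts about a vector $\xi$ of $m$ independent Bernoulli($p$) variables. First, $\xi$ lies in a given subspace of dimension $\ell$ with probability at most $q^{m-\ell}$, since $\ell$ coordinates then determine the others \cite{Od}. Second, if $c_1,\ldots,c_m$ are nonzero reals, then
\begin{equation}\label{eq:LO}
\sup_\tau\PP\Bigl(\sum c_y\xi_y=\tau\Bigr)=O(m^{-1/2}).
\end{equation}
For fair bits this is due to Erd\H os \cite{Er}. The general case follows by viewing $\xi_y$ as a fair bit with probability $2(1-q)$, and as a constant otherwise.

\begin{lemma}\label{lem:sparse}
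There is $\delta_0>0$ such that, for fixed $s$ and any given $W$, the following properties are typical.

(i) If $w\neq0$ is real and its support $F$ satisfies $|F|\leq\delta_0n$, then, on $\vv\setminus F$, $Aw$ is not a linear combination of $1$ and $W$.

(ii) If $N\subset F\subset\vv$ and $|F|\leq s$, then at least $(1-q)^sn/2$ vertices outside $F$ have $N$ as their set of neighbours in $F$.
\end{lemma}

\begin{proof}
If (i) fails for $F$, the first column of $(a_{xy})_{x\notin F,y\in F}$ lies in the span of $1$, $W$ and the other columns. This has probability at most $q^{n-2|F|-1}$. The sum over $F$ is exponentially small when $\delta_0$ is small. Property (ii) follows from Chernoff's bound and a union bound.
\end{proof}

An eigenfunction $\phi$ satisfies $A\phi=0$ off its support. So (i), used with $W=0$, shows that typically, {\em for every potential}, every real eigenfunction is nonzero at more than $\delta_0n$ vertices.

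\smallskip

We next need a way to discretise functions. The usual tool is a metric net, but we have no bound on the potential, and an eigenfunction may live on many scales. We use polynomial partitions instead, which have no preferred scale. Given polynomials $P_1,\ldots,P_J$ on $\R^r$, let the {\em label} of $z$ be the vector of signs of the $P_j(z)$ if none of them vanishes, and the symbol $*$ otherwise.

\begin{lemma}\label{lem:part}
For $r,J\geq1$ there is an integer $b$ with the following property. Let $(z_y)_{y\in B}$ consist of $b$ bases of $\R^r$, and let $\zeta=\sum_{y\in B}\xi_yz_y$ with independent Bernoulli($p$) coefficients. Then there are polynomials $P_1,\ldots,P_J$, of degree at most $D=\lceil r2^{J/r}\rceil$, for which the label of $\zeta$ takes each value with probability at most $2^{-J}$.
\end{lemma}

The partition is that of Guth and Katz \cite{GK}. The label $*$ is handled by the decoupling argument of Costello, Tao and Vu \cite{CTV}.

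\begin{proof}
The polynomials of degree at most $D$ form a space of dimension greater than $2^J$. Applying the polynomial ham sandwich theorem $J$ times to the law of $\zeta$, we obtain nonzero $P_1,\ldots,P_J$ for which each label other than $*$ has probability at most $2^{-J}$.

It remains to show that $\PP(P(\zeta)=0)\to0$ as $b\to\infty$, uniformly in the $z_y$ and in the polynomial $P$ of degree $k$, $1\leq k\leq D$. Split $B$ into $k$ parts, each containing at least $\lfloor b/D\rfloor$ of the bases. This gives $\zeta=\zeta_1+\cdots+\zeta_k$. Let $\zeta_i'$ be independent copies of the $\zeta_i$. By $k$ applications of Cauchy--Schwarz, $\PP(P(\zeta)=0)^{2^k}$ is at most the probability that $P$ vanishes at all $2^k$ sums obtained by choosing $\zeta_i$ or $\zeta_i'$ for each $i$.

The alternating sum of these $2^k$ values equals $M(\zeta_1-\zeta_1',\ldots,\zeta_k-\zeta_k')$, where $M$ is a nonzero multilinear form. Insert the differences one at a time. If the form is still nonzero after $i-1$ steps, it becomes zero at step $i$ only if $\zeta_i-\zeta_i'$ lies in a certain hyperplane. Each basis has a vector outside that hyperplane, so this has probability $O(\lfloor b/D\rfloor^{-1/2})$ by \eqref{eq:LO}.
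\end{proof}

To count labels we use the following consequence of a theorem of Barone and Basu \cite[Theorem 1.1]{BB}. Let $Y\subset\R^N$ be a real algebraic set of dimension at most $\ell$, defined by polynomials of degree at most $d_0$. Then $M$ polynomials of degree at most $d_1$, where $d_1\geq2d_0$, realise at most
\begin{equation}\label{eq:BB}
(Cd_0)^Nd_1^{\,\ell}\sum_{j\leq\ell}\binom{M+1}{j}
\end{equation}
sign vectors in $\{-,0,+\}^M$ on $Y$, with $C$ absolute. For the basic properties of semialgebraic sets and their dimension, see \cite{BCR}.

\begin{definition}
A map $\Psi:\vv\to\R^r$ is {\em $s$-spread} if every nontrivial linear combination of its coordinates is nonzero at more than $s$ vertices.
\end{definition}

The next statement is our count of parameters. It is in the spirit of the entropy inequalities of Backhausz and Szegedy for random regular graphs \cite{BS} and of the no-gaps delocalisation of Rudelson and Vershynin \cite{RV}.

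\begin{proposition}\label{prop:dim}
Fix $r\geq1$, $0<\delta<1$ and semialgebraic sets $\zz_1,\ldots,\zz_m\subset\R^a\times\R\times\R^{2r}$, with fibres $Z_i(\theta,w)\subset\R^{2r}$. There is an $s$ such that, for any given $W$, the following property is typical.

Let $\Psi:\vv\to\R^r$ be $s$-spread and let $\theta\in\R^a$. Suppose that, for each $x$, the point $(\Psi(x),A\Psi(x))$ lies in a set $Z_x$ which is one of the $Z_i(\theta,W(x))$. Then
$$
\sum_{x\in\vv}\dim Z_x>(r-\delta)n .
$$
\end{proposition}

\begin{proof}
Split each $\zz_i$ according to the dimension of its fibres, and then into basic sets. After renaming, each $\zz_i$ has the form $\{f_i=0,\ g_{il}>0\text{ for all }l\}$ and has fibres of dimension at most $e_i$. A counterexample gives a map $\iota:\vv\to\{1,\ldots,m\}$ such that $(\Psi(x),A\Psi(x))\in Z_{\iota(x)}(\theta,W(x))$ for all $x$, and $\sum_xe_{\iota(x)}\leq(r-\delta)n$.

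Fix $\iota$, and consider the tuples $(\theta,\Psi,\Xi)$ with $(\Psi(x),\Xi(x))\in Z_{\iota(x)}(\theta,W(x))$ for all $x$. Replace each inequality $g>0$ by an equation $gt^2=1$ in a new variable $t$. This gives a deterministic real algebraic set $Y$ of dimension at most $a+(r-\delta)n$. It lies in a space of dimension $O(n)$ and is defined by equations of bounded degree.

Let $J$ be a large constant, take $b$ and $D$ from Lemma \ref{lem:part}, and put $s=br$. If $\Psi$ is $s$-spread, a greedy choice gives a set $B$ of $s$ vertices whose images form $b$ bases of $\R^r$. Fix $B$ and condition on the graph induced on $\vv\setminus B$. The vectors $\xi^x=(a_{xy})_{y\in B}$, $x\notin B$, remain independent. At $x\notin B$, the equation $\Xi=A\Psi$ reads
\begin{equation}\label{eq:target}
\sum_{y\in B}\xi^x_y\Psi(y)=\tau_x:=\Xi(x)-\sum_{y\notin B}a_{xy}\Psi(y),
\end{equation}
and $\tau_x$ is now a fixed linear function on $Y$.

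Given a counterexample, apply Lemma \ref{lem:part} to $(\Psi(y))_{y\in B}$. For $\xi\in\{0,1\}^B$, let $\chi(\xi)$ be the label of $\sum\xi_y\Psi(y)$. There are $O_J(1)$ possible functions $\chi$, and each of them takes each value with probability at most $2^{-J}$.

By \eqref{eq:target}, the sequence $(\chi(\xi^x))_{x\notin B}$ is determined by the signs of the $P_j(\tau_x)$. Treat the coefficients of the $P_j$ as $O_J(1)$ additional free variables. We then have at most $Jn$ polynomials of degree at most $D+1$, on an algebraic set of dimension at most $\ell=(r-\delta)n+O_J(1)$. Note that
$$
\sum_{j\leq\ell}\binom{Jn+1}{j}\leq J^\ell(1+1/J)^{Jn+1}\leq J^\ell e^{n+1}.
$$
By \eqref{eq:BB}, the sequence therefore belongs to a list of size $O_J(1)\,C_1^n(J(D+1))^\ell$ which does not depend on the $\xi^x$. Here $C_1$ is independent of $J$.

For a fixed $\chi$, each sequence in the list occurs with probability at most $2^{-J(n-s)}$. Summing over the list and over $\chi$, $B$ and $\iota$, we bound the probability of a counterexample by
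$$
O_J(n^s)\bigl(C_2J^r2^{-\delta J/r}\bigr)^n,
$$
with $C_2$ independent of $J$. It remains to take $J$ large.
\end{proof}

\section{Schr\"odinger equations with arbitrary potentials}\label{sec:all}

Lemma \ref{lem:obs} shows that a potential can force one quadratic relation between eigenfunctions. We now show that it cannot force two, except in a degenerate way.

\begin{proposition}\label{prop:two}
For fixed $k$, the following property is typical. Let $W$ be any potential, and let $\Phi=(\phi_1,\ldots,\phi_k)$ consist of linearly independent real eigenfunctions of $H$. If two linearly independent complex quadratic forms $Q,Q'$ vanish on $\Phi(\vv)$, then they have a common real linear factor $L$, and $L(\Phi)$ is not an eigenfunction.
\end{proposition}

\begin{proof}
Suppose that the conclusion fails, and let $Y\subset\R^k$ be the cone of real common zeros of $Q$ and $Q'$. If the forms are coprime, then $\dim Y\leq k-2$. Otherwise $Q=LL_1$ and $Q'=LL_2$ with $L_1,L_2$ independent, and
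$$
Y=\{L=0\}\cup\{L_1=L_2=0\}.
$$
If $L$ is not a multiple of a real form, then again $\dim Y\leq k-2$. If $L$ is real, then $L(\Phi)$ is an eigenfunction, so it is nonzero at more than $\delta_0n$ vertices. In all cases the following holds.

(a) $\dim Y\leq k-1$, and for more than $\delta_0n$ vertices, $\Phi(x)$ lies in a set $Y_0$ of dimension at most $k-2$, namely $Y$ or $\{L_1=L_2=0\}$.

(b) If $Y$ contains a hyperplane $c^\perp$, then $c\cdot\Phi$ is an eigenfunction.

\smallskip

The map $\Phi$ need not be spread, so we first pass to a subspace. Let $0=s_0<s_1<\cdots<s_k$ be constants, specified below. Start with $U=\R^k$ and $F=\emptyset$. At stage $j$, $U$ has codimension $j$, $|F|\leq s_j$, and $\Phi(x)\in U$ for $x\notin F$. If a hyperplane of $U$ contains $\Phi(x)$ for all but at most $s_{j+1}-s_j$ of the vertices $x\notin F$, replace $U$ by that hyperplane, add those vertices to $F$ and continue. Since eigenfunctions have large supports, the process stops at some stage $j<k$.

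Put $r=k-j$, and let $\pi:\R^k\to\R^r$ be linear and injective on $U$. Then $\Psi=\pi\Phi$ is $(s_{j+1}-s_j)$-spread. Let $\Lambda$ be the diagonal matrix of the eigenvalues, so that $A\Phi(x)=(d(x)+W(x)-\Lambda)\Phi(x)$. If $\Phi(x)$ lies in a set $Y_x$, then $(\Psi(x),A\Psi(x))$ lies in
$$
Z_x=\bigl\{(\pi z,\pi(h-\Lambda)z):\ z\in Y_x,\ h\in\R\bigr\},
$$
and $\dim Z_x\leq\dim Y_x+1$. The potential no longer appears: it has been absorbed in the variable $h$. We now choose the sets $Y_x$.

If $j=0$, take $Y_x=Y_0$ when possible and $Y_x=Y$ otherwise. By (a), $\sum\dim Z_x\leq(r-\delta_0)n$.

Let $j\geq1$. For $x\in F$, take $Y_x=\R^k$. For $c\in U^\perp$, the function $w_c=c\cdot\Phi$ is supported in $F$, and $Hw_c=c\cdot\Lambda\Phi$. So if $x\notin F$ has the set of neighbours $N$ in $F$, then $\Phi(x)$ lies in
$$
U_N=\Bigl\{z\in U:\ c\cdot\Lambda z=-\sum_{y\in N}w_c(y)\ \ \forall c\in U^\perp\Bigr\}.
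$$
If $c\neq0$, then $w_c(y)\neq0$ for some $y\in F$, and $N=\{y\}$ occurs by Lemma \ref{lem:sparse}(ii). Thus $z\mapsto c\cdot\Lambda z$ does not vanish identically on $U$. It follows that $\dim U_N=r-j$. Taking $Y_x=U_N$ gives $\dim Z_x\leq r-j+1$ for $x\notin F$, which is at most $r-1$ when $j\geq2$.

If $j=1$, write $U=c^\perp$ and take $y$ as above. The support of $w_c$ is too small for it to be an eigenfunction, so $U\not\subset Y$ by (b). Now $U_{\{y\}}$ is an affine hyperplane of $U$ that misses the origin. As $Y$ is a closed cone, it cannot contain $U_{\{y\}}$ without containing $U$. Hence $\dim(Y\cap U_{\{y\}})\leq r-2$. Use this smaller set as $Y_x$ at the vertices with $N=\{y\}$. There are at least $(1-q)^{s_1}n/2$ of them, and they satisfy $\dim Z_x\leq r-1$. The other vertices outside $F$ satisfy $\dim Z_x\leq r$.

In every case, $\sum\dim Z_x\leq(r-\delta)n$ for large $n$, with $\delta>0$ depending only on $p$ and $s_j$. The $Z_x$ are fibres of finitely many semialgebraic families that depend only on $k$, $j$ and $s_j$. Their common parameter $\theta$ lists $Q,Q',L_1,L_2,\Lambda,\pi$, a basis of $U^\perp$ and the values of $\Phi$ on $F$. We may therefore define $s_{j+1}-s_j$, recursively, as the number $s$ that Proposition \ref{prop:dim} gives for these families and this $\delta$. The families do not involve $W(x)$, so the resulting typical events do not depend on the potential. On these events we have a contradiction.
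\end{proof}

Together with Lemma \ref{lem:top}, this gives the main theorem.

\begin{theorem}\label{th:main}
Let $0<p<1$. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, the graph $G(n,p)$ has the following properties for all $W:\vv\to\R$ simultaneously.

(i) If $(u_0,v_0)$ is an ambiguous pair, then the set of all energies of $u$ and $v$ has at most two elements or is a three-term arithmetic progression. In particular, every solution with at least four energies is determined by its modulus, up to a global phase.

(ii) The operator $-\Delta+W$ does phase retrieval if and only if none of (O1), (O2) and (O3) holds.
\end{theorem}

\begin{proof}
Assume the property in Proposition \ref{prop:two} for all $k\leq48$. Take an ambiguous pair, use the notation of Section \ref{sec:det}, and let $E$ be its set of energies.

(i) If $X$ is block diagonal, then $|E|\leq\operatorname{rank}X=2$. Otherwise $\omega_1>0$. Link $\lambda\neq\mu$ in $E$ when $X^{\lambda,\mu}\neq0$. Then $X$ is the direct sum of nonzero Hermitian matrices, one for each connected component of $E$.

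Suppose first that $\omega_2$ does not exist. Then $Q_0=0$, so each summand has trace $0$ and hence rank at least $2$. Thus $E$ is connected. By Lemma \ref{lem:top} it has at most two links, each of length $\omega_1$, and the claim follows.

Suppose now that $\omega_2$ exists. By \eqref{eq:Q}, Lemma \ref{lem:top} and Proposition \ref{prop:two}, the forms $Q_{\omega_1}$ and $Q_{\omega_2}$ have a common real linear factor $L$, which involves variables from at least two eigenspaces.

Consider a factorisation $Q_\omega=LL'\neq0$ with $\omega>0$. Write $L=\sum L_\lambda$ and $L'=\sum L'_\lambda$, grouping the variables by eigenvalue. No monomial of $Q_\omega$ has both variables in one eigenspace, so $L_\lambda L'_\lambda=0$ for all $\lambda$. The nonzero products $L_\lambda L'_\mu$ therefore cannot cancel, and each of them has $|\lambda-\mu|=\omega$. It follows that $L'$ involves a single eigenvalue $\mu$, and $L$ involves exactly $\mu-\omega$ and $\mu+\omega$.

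In particular $L$ determines $\omega$, which forces $\omega_2=0$. The only nonzero blocks of positive frequency are then $X^{\mu+\omega_1,\mu}$ and $X^{\mu,\mu-\omega_1}$. Both are leading, so the component $\{\mu-\omega_1,\mu,\mu+\omega_1\}$ already has rank $2$. It is therefore all of $E$.

(ii) One direction is Lemma \ref{lem:obs}. For the other, suppose that there is an ambiguous pair and that (O1) fails. The spectrum is then simple. If $X$ were diagonal, then \eqref{eq:Q} with $\omega=0$ would give $\phi_j^2=\phi_k^2$ for some $j\neq k$, which is (O1). So $\omega_1>0$, and $Q_{\omega_1}$ has one or two monomials.

One monomial gives (O2). If there are two, then (i) shows that \eqref{eq:Q} has the form $\phi_0(\alpha\phi_++\beta\phi_-)=0$, where $\alpha\beta\neq0$ and the three eigenvalues are equally spaced. If $\phi_+$ vanishes on the support of $\phi_0$, we have (O2). Otherwise $\beta/\alpha$ is real, and rescaling $\phi_-$ gives (O3).
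\end{proof}

Some assumption on the graph is needed in (i). Let $\Gamma$ be bipartite, with colouring $\sigma:\vv\to\{\pm1\}$, and let $W=n-d$. Then $H=n-A$, and the familiar symmetry $\sigma A=-A\sigma$ shows that $(u_0,\sigma\overline{u_0})$ is an ambiguous pair for almost every $u_0$. On a path, almost all these solutions have $n$ energies.

The theorem also covers spectra that are as far as possible from those allowed in \cite{Ja,JM}. Indeed, on any graph, let $\lambda_j(h)$ be the ordered eigenvalues of $\operatorname{diag}(h)-A$. By Weyl's inequality, $h\mapsto(h_j-\lambda_j(h)+3nj)_j$ maps the box $\{|h_j-3nj|\leq n\}$ into itself. A fixed point gives a potential $W=h-d$ with spectrum $\{3n,6n,\ldots,3n^2\}$. This is a classical argument for inverse eigenvalue problems, see \cite{Ha}.

Finally, ambiguous solutions with two energies exist on every connected graph: take $2g+\sigma g$ and $g+2\sigma g$ in the proof of Lemma \ref{lem:obs}. Three energies occur on the triangle. We do not know whether (O3) can be realised on a typical large graph.

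\section{Schr\"odinger equations with a prescribed potential}\label{sec:fixed}

In this section $W$ is given before the graph is drawn, and we show that the three obstructions are then unlikely. Apart from multiple eigenvalues, they are excluded by another application of Proposition \ref{prop:dim}.

\begin{lemma}\label{lem:level}
For fixed $0<\delta<1$, the following properties are typical.

(i) No nonconstant real eigenfunction is constant on a set of at least $\delta n$ vertices.

(ii) No two real eigenfunctions with distinct eigenvalues agree on a set of at least $\delta n$ vertices.
\end{lemma}

\begin{proof}
(i) Let $H\phi=\lambda\phi$ with $\phi$ nonconstant. If $\phi=\kappa+w$ with $\kappa$ constant, then $Aw=\kappa(W-\lambda)$ off the support of $w$. By Lemma \ref{lem:sparse}(i), $\Psi=(1,\phi)$ is thus $s$-spread for any fixed $s$. Moreover
$$
A\Psi=\bigl(d,(d+W-\lambda)\phi\bigr).
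$$
Letting $d(x)$ and $\phi(x)$ vary freely places $(\Psi(x),A\Psi(x))$ in a set of dimension $2$ that depends only on $\lambda$ and $W(x)$. The dimension drops to $1$ at the vertices where $\phi$ takes a given value, which we include in $\theta$. Now apply Proposition \ref{prop:dim} with $r=2$.

(ii) Let $\phi,\psi$ be a counterexample, with eigenvalues $\lambda\neq\mu$. By (i), neither is constant. We claim that $(1,\phi,\psi)$ is $s$-spread. Otherwise $\alpha\phi+\beta\psi=\kappa$ off a set $F$ with $|F|\leq s$, where $(\alpha,\beta,\kappa)\neq0$. Then $(\alpha+\beta)\phi=\kappa$ on at least $\delta n-s$ vertices, so $\alpha+\beta=\kappa=0$ by (i), used with a smaller $\delta$. Thus $\phi-\psi$ is supported in $F$. The function $(\lambda-\mu)\phi=(H-\mu)(\phi-\psi)$ then vanishes at every $x\notin F$ with no neighbour in $F$. By Lemma \ref{lem:sparse}(ii), this again contradicts (i).

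We conclude as before, with $r=3$. The dimension is $3$ in general and $2$ where $\phi=\psi$.
\end{proof}

It remains to show that the spectrum is simple. Tao and Vu \cite{TV} proved this for $A$ plus an independent diagonal matrix, which does not cover the degree term. Christoffersen, Luh, Nguyen and Wang \cite{CLNW} proved it for $W=0$. To reach arbitrary $W$, we adapt the counting argument of \cite{TV} and the reshuffling of neighbours of \cite{CLNW}. We begin with a crude bound.

\begin{lemma}\label{lem:mult}
Typically, no principal submatrix $H_O$, $O\subset\vv$, has an eigenvalue of multiplicity greater than $n^{2/3}$.
\end{lemma}

\begin{proof}
Let $\lambda$ have multiplicity $m>n^{2/3}$ in $H_O$. Since $H_O-\lambda$ is symmetric, there is $I\subset O$ with $|I|=|O|-m$ and $H_I-\lambda$ invertible. Let $x_0=\min(O\setminus I)$ and $T=O\setminus(I\cup\{x_0\})$. As $H_O-\lambda$ has rank $|I|$, $\lambda$ is an eigenvalue of $H_{I\cup\{x_0\}}$, and
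$$
H_{xy}=H_{x,I}(H_I-\lambda)^{-1}H_{I,y},\qquad x\neq y\in T.
$$
Given the edges not contained in $T$, this leaves at most $n$ possible graphs on $T$. So the probability for a given $(O,I)$ is at most $nq^{\binom{m-1}{2}}$. There are at most $3^n$ pairs $(O,I)$.
\end{proof}

For a real function $\phi$ on $\vv$ and independent fair bits $\eps_y$, put
$$
\rho_m(\phi)=\max_{|S|=m}\ \max_{\kappa,\tau\in\R}\ \PP\Bigl(\sum_{y\in S}\eps_y(\phi(y)-\kappa)=\tau\Bigr).
$$
This is nonincreasing in $m$. If $|B|\geq m/(1-q)$ and the $\xi_y$ are Bernoulli($p$), the reduction to fair bits after \eqref{eq:LO} and Chernoff's bound give
\begin{equation}\label{eq:conv}
\PP\Bigl(\sum_{y\in B}\xi_y(\phi(y)-\kappa)=\tau\Bigr)\leq\rho_m(\phi)+e^{-m/4}.
\end{equation}

We need the inverse theorem of Nguyen and Vu \cite[Theorems 2.1 and 2.4]{NV}. Let $c_1,\ldots,c_m$ be reals with $\rho=\sup_\tau\PP(\sum\eps_yc_y=\tau)\geq m^{-C}$. Then there are reals $g_1,\ldots,g_r$, with $r=O_C(1)$, and a symmetric box in $\mathbb Z^r$ with $O_C(\rho^{-1}m^{-r/2})$ points, such that at least half of the $c_y$ have the form $\sum_lw_lg_l$ with $w$ in the box.

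\begin{lemma}\label{lem:rich}
Fix $0<\delta<1$ and an integer $K\geq1$. Typically, every nonconstant real eigenfunction satisfies $\rho_{\lceil\delta n\rceil}(\phi)\leq n^{-K}$.
\end{lemma}

\begin{proof}
Put $\gamma=(1-q)/(20K)$ and $m_i=\lceil\gamma^i\delta n\rceil$, and suppose that $\rho_{m_0}(\phi)>n^{-K}$. The sequence $\rho_{m_i}(\phi)$ is nondecreasing and at most $1$. So there are $i<10K$ and a power of two $\rho\in[n^{-K},1]$ with $\rho/2<\rho_{m_i}(\phi)\leq\rho$ and
\begin{equation}\label{eq:stable}
\rho_{m_{i+1}}(\phi)\leq n^{1/10}\rho .
\end{equation}
By the inverse theorem, $\phi=\kappa+\sum_{l\leq r}g_lw_l$ on a set $S$ of $N=\lceil m_i/2\rceil$ vertices, where $(w_1,\ldots,w_r)$ takes values in a box with $O(\rho^{-1}n^{-r/2})$ points. Lemma \ref{lem:level}(i) excludes $r=0$. Hence $\rho=O(n^{-1/2})$. Moreover $\phi|_S$ lies in $\sss=\operatorname{span}(1,w_1,\ldots,w_r)$, and there are at most $n^{O(1)}(C\rho^{-1}n^{-1/2})^N$ possibilities for this subspace of $\R^S$.

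Fix $i,\rho,S$ and $\sss$. Choose a partition $S=R_0\cup B\cup R$ such that the restriction map $\sss\to\R^{R_0}$ is bijective and $|B|=\lceil m_{i+1}/(1-q)\rceil$. Condition on everything except the edges between $R$ and $B$. This fixes the rows of $H$ outside $R\cup B$, and hence the spaces
$$
\ee_\lambda=\{v:\ v|_S\in\sss,\ (H-\lambda)v=0\text{ off }R\cup B\}.
$$
A function with $v|_S\in\sss$ depends linearly on its values off $R\cup B$. The definition of $\ee_\lambda$ is thus an eigenvalue problem for a square matrix, and $\ee_\lambda\neq\{0\}$ for at most $n$ values of $\lambda$. Fix one of them. The elements of $\ee_\lambda$ that vanish on $S$ lie in $\ker(H_{\vv\setminus S}-\lambda)$. By Lemma \ref{lem:mult}, we may assume that $\dim\ee_\lambda\leq h:=2n^{2/3}$.

The random linear equations $(H-\lambda)v(x)=0$, $x\in R$, are independent. If $v$ is fixed and satisfies \eqref{eq:stable}, then by \eqref{eq:conv} each of them holds with probability at most $\eta:=2n^{1/10}\rho<1$. Their common solution space in $\ee_\lambda$ is already defined by at most $h$ of them. Choose these equations, in at most $2^n$ ways, and reveal them. Then select a solution $v$ that satisfies \eqref{eq:stable}, if there is one. This $v$ must also solve the remaining equations, which has probability at most $\eta^{|R|-h}$.

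For large $n$ we have $|R|-h\geq N-N/(5K)$, and $\eta\geq n^{-K}$. So for each of the $O(\log n)$ choices of $(i,\rho)$, the total probability is at most
$$
n^{O(1)}4^n\bigl(C\rho^{-1}n^{-1/2}\eta\bigr)^Nn^{N/5}
=n^{O(1)}4^n\bigl(2Cn^{-1/5}\bigr)^N .
$$
As $N$ is at least a constant times $n$, this is exponentially small.
\end{proof}

\begin{theorem}\label{th:fixed}
Let $0<p<1$ and $K\geq1$. For $n\geq n_0(p,K)$ and every $W:\vv\to\R$, with probability at least $1-n^{-K}$, the operator $-\Delta+W$ on $G(n,p)$ has simple spectrum and does phase retrieval.
\end{theorem}

\begin{proof}
We may take $K$ to be an integer. Put $\delta=p(1-p)/2$. Typically, the graph is connected, and for any two vertices, at least $2\delta n$ others are adjacent to exactly one of them. We also assume the conclusions of Lemmas \ref{lem:level} and \ref{lem:mult}, and of Lemma \ref{lem:rich} with exponent $K+4$.

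Suppose that a real eigenspace $\ee=\ker(H-\lambda)$ has dimension $m+1$, where $1\leq m<n^{2/3}$. It contains no nonzero constant. Otherwise $W$ would be constant and $\ee=\ker\Delta$, which has dimension one. By Lemma \ref{lem:level}(i), we can then choose disjoint pairs $\{x_i,y_i\}$, $i\leq m$, one after the other, so that the forms $v\mapsto v(x_i)-v(y_i)$ are independent on $\ee$.

Let $U\subset\R^\vv$ be the common kernel of these forms, and let $H'$ be the compression of $H$ to $U$. If $H'v=\lambda v$, then $(H-\lambda)v$ lies in $U^\perp\cap\ee^\perp=\{0\}$. So $\lambda$ is a simple eigenvalue of $H'$, and its eigenvector $v$ spans $U\cap\ee$. In particular $\rho_{\lceil\delta n\rceil}(v)\leq n^{-K-4}$.

Fix the pairs and let $T$ be their union. Condition on the graphs induced on $T$ and on $\vv\setminus T$, and on the sums $a_{zx_i}+a_{zy_i}$ for $z\notin T$. This determines the restriction to $U$ of
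$$
\langle Hv,v\rangle=\sum_{x<y}a_{xy}(v(x)-v(y))^2+\sum_xW(x)v(x)^2 .
$$
It therefore determines $H'$, and leaves at most $n$ candidates for $(\lambda,v)$, up to scaling. It also determines the sets $S_i=\{z\notin T:a_{zx_i}+a_{zy_i}=1\}$, and we may assume that $|S_i|\geq\delta n$. The variables $a_{zx_i}$, for $i\leq m$ and $z\in S_i$, are now independent fair bits.

The equation $Hv(x_i)=\lambda v(x_i)$ prescribes the value of $\sum_{z\in S_i}a_{zx_i}(v(z)-v(x_i))$. For a candidate with $\rho_{\lceil\delta n\rceil}(v)\leq n^{-K-4}$, all $m$ equations hold with probability at most $n^{-(K+4)m}$. The probability of a multiple eigenvalue is thus at most
$$
e^{-cn}+\sum_{m\geq1}n^{2m+1}n^{-(K+4)m}=O(n^{-K-1}).
$$

Assume now that the spectrum is simple. Each of (O1), (O2) and (O3) then gives either a real eigenfunction that vanishes on at least $n/2$ vertices, or two real eigenfunctions with distinct eigenvalues that agree on at least $n/2$ vertices. Lemma \ref{lem:level} excludes both, and Theorem \ref{th:main}(ii) completes the proof.
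\end{proof}

By conditioning, Theorem \ref{th:fixed} also holds for a random potential with any law, provided that it is independent of the graph. Lemma \ref{lem:obs} shows that this independence cannot be dropped.

\end{document}
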